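# A Short Proof of Perfect Reconstruction for AutoEncoders of Step Functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An autoencoder sends a signal through a narrow bottleneck and tries to recover it on the other side. Its first half, the encoder, produces a short code. Its second half, the decoder, sees nothing but this code. When the signals depend on a single parameter, one number is enough for the code, and the question becomes how large the decoder has to be.

Maxcici [1] answered this question for step functions of length $n$ and decoders with two layers. The main theorem of that report (Proposition 4.8) states that $n$ hidden *ReLU* neurons with biases can reconstruct the $n$ nonzero step functions exactly, whatever distinct codes they receive. The accompanying lemmas show that the width, the non-linearity and the bias are all needed. The argument goes through five lemmas on ranks and a matrix inversion, and the zero signal is set aside as requiring further conditions. For the existence part, shorter arguments can be adapted from known interpolation results [2, 3].

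In this paper, we prove both parts from one observation: each new signal is detected by a quantity that vanishes on all the previous ones. For necessity, this quantity is the difference of two adjacent output preactivations. For existence, it is a hidden neuron. Each proof takes a few lines, forms no matrix and quotes no earlier result. The zero signal is the starting point of our construction, so it is reconstructed too, with no extra neuron and no further condition. Borrowed ideas are credited after each proof.

## 2 Notations

- Vectors are in bold, and $x_j$ is the entry $j$ of $\mathbf{x}$.
- The signal number $i$ is $\mathbf{x}^{(i)}\in\mathbb{R}^n$, and its code is $z^{(i)}\in\mathbb{R}$.
- The number of hidden neurons of the decoder, or its width, is $m$. It is called $n^{[2]}$ in [1].
- For a code $z$, the hidden activation is $\mathbf{a}(z)\in\mathbb{R}^m$, the output preactivation is $\mathbf{u}(z)\in\mathbb{R}^n$, and the output is $\mathbf{y}(z)\in\mathbb{R}^n$.
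- $ReLU(t)=\max(0,t)$, applied entry by entry to vectors.

## 3 Data

**Definition 3.1** (Step Function). *Fix $n\ge 1$ and $C>0$. For $i\in\{1,\dots,n+1\}$, the step function $\mathbf{x}^{(i)}\in\mathbb{R}^n$ is given by*

$$
x^{(i)}_j=\begin{cases}0 & \text{if } j<i,\\ C & \text{if } j\ge i.\end{cases}\tag{1}
$$

The last one, $\mathbf{x}^{(n+1)}=\mathbf{0}$, is the zero signal.

## 4 Architecture

We keep the architecture of [1]. The decoder has a hidden layer with activation function $g$, followed by a *ReLU* output layer without bias:

$$
a_k(z)=g(w_kz+b_k),\qquad \mathbf{u}(z)=\sum_{k=1}^{m}a_k(z)\,\mathbf{v}_k,\qquad \mathbf{y}(z)=ReLU(\mathbf{u}(z)).\tag{2}
$$

The scalars $w_k$ and $b_k$ are the entries of $W^{[2]}$ and $\mathbf{b}^{[2]}$ in [1]. The vectors $\mathbf{v}_k\in\mathbb{R}^n$ are the columns of $W^{[3]}$.

**Definition 4.1** (Perfect Reconstruction). *A decoder perfectly reconstructs a family of step functions if $\mathbf{y}(z^{(i)})=\mathbf{x}^{(i)}$ for every $\mathbf{x}^{(i)}$ in the family.*

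### 4.1 One Layer Encoder

The affine encoder $z=n+1-\frac1C\sum_j x_j$, used in [1], gives $z^{(i)}=i$. Section 4.2 does not rely on this choice. There, the codes are arbitrary distinct real numbers, in any order.

### 4.2 Two Layers Decoder

We begin with what a perfect reconstruction demands of the hidden layer.

**Lemma 4.1.** *If a decoder perfectly reconstructs $\mathbf{x}^{(1)},\dots,\mathbf{x}^{(n)}$, then $\mathbf{a}(z^{(1)}),\dots,\mathbf{a}(z^{(n)})$ are linearly independent, whatever the function $g$.*

*Proof.* An output equal to $C$ has preactivation $C$, and an output equal to $0$ has preactivation at most $0$. Put $u_0=0$ and fix $j\in\{1,\dots,n\}$. The difference $u_j-u_{j-1}$ is a linear function of $\mathbf{a}$. By (1), it equals $C-C=0$ at $z^{(1)},\dots,z^{(j-1)}$, and it is at least $C$ at $z^{(j)}$. Hence $\mathbf{a}(z^{(j)})$ is outside the span of the preceding activations. $\square$

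**Corollary 4.1.1.** *Such a decoder has $m\ge n$. If $n\ge3$, then $g$ is not affine. If $n\ge 3$ and $g=ReLU$, then some bias $b_k$ is nonzero.*

*Proof.* The space $\mathbb{R}^m$ contains $n$ independent vectors, so $m\ge n$. If $g$ is affine, every $\mathbf{a}(z)$ is a combination of $\mathbf{a}(0)$ and $\mathbf{a}(1)$. If $g=ReLU$ and all biases vanish, every $\mathbf{a}(z)$ is a multiple of $\mathbf{a}(1)$ or of $\mathbf{a}(-1)$. Both cases force $n\le2$. $\square$

The restriction $n\ge 3$, left implicit in [1], is needed. For $n=2$ and the codes $\pm1$, one can use the affine neurons $(1\pm z)/2$, or the bias-free neurons $ReLU(\pm z)$.

Lemma 4.1 replaces Lemmas 4.3 to 4.5 of [1], where adjacent columns are also compared, as part of an elimination. Applying the difference directly to the activations removes that elimination and the rank inequalities. The two cases in the corollary are the observations of Lemmas 4.6 and 4.7 of [1]. The homogeneity of bias-free decoders is due to Newson et al. [4, Proposition 1].

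We now show that these conditions are sufficient.

**Proposition 4.2.** *Let $z^{(1)},\dots,z^{(n+1)}$ be distinct real numbers and let $m\ge n$. There is a decoder of width $m$, with $g=ReLU$ and hidden biases, that perfectly reconstructs all $n+1$ step functions.*

*Proof.* Let $S$ be a set of codes containing $z^{(n+1)}$. We show by induction on $|S|$ that $|S|-1$ neurons suffice to obtain $\mathbf{u}(z^{(i)})=\mathbf{x}^{(i)}$ on $S$.

If $|S|=1$, take $\mathbf{u}=\mathbf{0}$. Otherwise, one of $\min S$ and $\max S$ differs from $z^{(n+1)}$. Call it $c=z^{(i)}$, and let $c'$ be the nearest other point of $S$. Since $c$ is extreme, the neuron

$$
h(z)=ReLU\Big(\frac{z-c'}{c-c'}\Big)\tag{3}
$$

equals $1$ at $c$ and $0$ on the rest of $S$. So if $\mathbf{u}$ works for $S\setminus\{c\}$, then

$$
\mathbf{u}(z)+h(z)\big(\mathbf{x}^{(i)}-\mathbf{u}(c)\big)\tag{4}
$$

works for $S$, with one more neuron.

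Finally, take for $S$ the set of all codes, and give any surplus neuron the weight $\mathbf{v}_k=\mathbf{0}$. The signals are nonnegative, so the output *ReLU* leaves them unchanged. $\square$

Proposition 4.8 of [1] is the case where only $z^{(1)},\dots,z^{(n)}$ are given: assign any unused code to the zero signal. Together with Corollary 4.1.1, this also shows that the smallest possible width is exactly $n$, for every choice of distinct codes, with or without the zero signal.

The use of a neuron that is silent on the earlier data is not ours. Zhang et al. [2, Theorem 1] sort the data, interlace breakpoints with them, and solve the resulting triangular system. The same matrix appears in [1]. The closest argument is that of DeVore, Hanin and Petrova [3, Section 3.5.1], who fit $n+1$ sorted points one after another, using $n$ neurons with interlaced breakpoints and an output bias. Step (4) is this forward substitution, familiar from Newton's interpolation formula.

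Our change is to start from the zero signal and let the set of fitted codes grow at either end. No sorted list or system of breakpoints has to be prepared, and the output bias, which (2) does not allow, is never needed. Neurons facing both ways are also classical, for example in the decomposition of piecewise linear functions by Arora et al. [5, Appendix A].

### 4.3 Handcrafted Solutions

The two examples below illustrate Proposition 4.2 and are not needed for its proof.

#### 4.3.1 Linear Encoder

When $z^{(i)}=i$, the neurons (3) are $a_k(z)=ReLU(k+1-z)$ for $k=1,\dots,n$. With the convention $a_0=0$, the whole output layer is

$$
u_j=C\,(a_j-a_{j-1}).\tag{5}
$$

Indeed, for integers $i,j\ge1$, the difference $ReLU(j+1-i)-ReLU(j-i)$ is $1$ if $j\ge i$ and $0$ otherwise. The convention is consistent with this formula, since $ReLU(1-i)=0$.

For the linear encoder, which is the design goal of [1], identity (5) is therefore a complete proof of existence. Up to the factor $C$, the hidden layer holds the cumulative sums of the signal, and the output layer takes their differences.

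#### 4.3.2 Non Monotonic Encoder

Let $n=3$ and $(z^{(1)},z^{(2)},z^{(3)},z^{(4)})=(2,-1,1,0)$, so that the code of the zero signal lies between the others. Starting from $0$ and adding the codes $1$, $-1$ and $2$ in turn gives

$$
\mathbf{u}(z)=ReLU(z)\,\mathbf{x}^{(3)}+ReLU(-z)\,\mathbf{x}^{(2)}+ReLU(z-1)\,\big(\mathbf{x}^{(1)}-2\mathbf{x}^{(3)}\big).
$$

Its values at $2,-1,1,0$ are $\mathbf{x}^{(1)},\mathbf{x}^{(2)},\mathbf{x}^{(3)},\mathbf{0}$.

In the hidden layer of [1, equation (32)], all neurons face the same way and vanish at the largest code. That layer can only reconstruct all $n+1$ signals when the largest code belongs to the zero signal. The failure on this signal reported in [1, Section 4.5.2] is thus not a limitation of the architecture.

### 4.4 Conclusion

We proved the theorem of [1] in both directions and for arbitrary distinct codes. One subtraction shows that $n$ neurons are necessary, and one update shows that they are sufficient. The same update covers the zero signal, which [1] left open.

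Our claim of simplicity concerns the theorem as a whole. The shortest earlier route we know combines the rank lemmas of [1] with an adaptation of [2] or [3], and it still leaves out the zero signal when its code is not extreme. For the existence part taken alone, the gain over [3] is modest: the principle is the same, with less preparation and a stronger conclusion for this architecture. Some such interpolation step cannot be avoided, because by Lemma 4.1 the hidden layer of any perfect decoder can linearly fit arbitrary targets at $z^{(1)},\dots,z^{(n)}$.
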